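# A short proof of the contraction of EM for mis-specified Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwivedi, Ho, Khamaru, Wainwright and Jordan studied the EM algorithm when two Gaussian components are fitted to a three-component mixture with two close means. Their main theorem states that population EM contracts toward the Kullback-Leibler projection of the true model, with a factor that is exponentially small in the squared signal-to-noise ratio. We give a self-contained proof in two steps: (a) one application of the Cauchy-Schwarz inequality keeps the projection away from the origin; and (b) one Gaussian moment generating function bounds the slope of the EM operator. The proof needs no transport distances, identifiability theory or tail estimates. It also removes the assumption that the two means are close, and gives explicit constants with the optimal exponent. We derive the other two population theorems of that paper as well.

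## 1 Introduction

Mixture models are often fitted with fewer components than the data contain. The expectation maximization (EM) algorithm [5] then cannot recover the true distribution, and its natural target is the Kullback-Leibler (KL) projection of that distribution onto the fitted class. For correctly specified mixtures of two Gaussians, Balakrishnan et al. [1] proved local contraction of EM, and later work established global convergence [13, 4, 12]. Dwivedi et al. [6] extended the local theory to three mis-specified models. Their main result, Theorem 1, concerns a three-component mixture with two close means.

Their proof has two parts. The first locates the projection by comparing the KL divergence with the Hellinger and Wasserstein distances. It relies on an inequality of Nguyen [10] and on the strong identifiability theory of Heinrich and Kahn [8]. The second bounds the derivative of the EM operator by splitting an expectation along a truncation event and estimating the two pieces separately.

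We know of no other proof of this theorem. Related work treats mis-specified component shapes [11], the local optima of under-fitted mixtures [3], gradient EM up to an error floor [7], and free-weight fits with at least as many components as the truth [2].

In this paper, we replace each part of the original proof by a single chain of elementary inequalities.

- *Locating the projection*: We insert the bound $\tanh y\ge y/(1+y)$ into the fixed point equation and apply the Cauchy-Schwarz inequality. This step works for any data distribution with a finite second moment.
- *Bounding the slope*: We dominate the integrand of the derivative by one exponential function on the whole real line. Its Gaussian expectation has a closed form, so no truncation is needed.

Several ingredients come from earlier work. The reduction of contraction to a derivative bound is the approach of the papers [1, 6]. Bounding a hyperbolic function by an exponential and then evaluating a Gaussian integral is a device of Daskalakis et al. [4, Lemma 2]; Klusowski and Brinda [9] use a related estimate. For the correctly specified model, Wu and Zhou [12, Lemma 3] bound the EM operator by the first absolute moment, and bound its slope at the true parameter by $e^{-\eta^2/2}$, where $\eta$ is the signal-to-noise ratio (SNR). We invoke none of these results, and we do not need the concavity of the EM operator or the self-consistency of the individual components.

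Table 1 compares our statements with the original ones.

| True model | Dwivedi et al. [6] | This paper |
|---|---|---|
| Two close components, model (5) | $\rho\le\rho_\star\le 1/9$ and $\eta\ge c'$; factor $e^{-c''\eta^2}$ | $\rho<1$ and $\eta\ge5$; factor $e^{-(1-\rho)^2\eta^2/2}$ |
| Central component, model (7) | $\omega\le\omega_\star<1$ and $\eta$ large; factor $(1-\omega)e^{-\eta^2/64}+\omega$ | $\omega<1$ and $\eta\ge300$; factor $(1-\omega)e^{-\eta^2/8}+\omega$ |
| Wrong weights and variance, model (8) | factor $1-\epsilon^2/2$ | the same factor |

**Table 1.** Hypotheses and contraction factors for population EM. The first row is the main theorem.

Section 2 describes the set-up. Section 3 states the results for a mis-specified number of components, and Section 4 treats mis-specified weights and variances. Section 5 discusses the scope of the argument. All proofs are in Appendix A, with the main theorem proved in Section A.1.1.

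**Notation:** We write $\mathbb B(\theta,r)=[\theta-r,\theta+r]$ and $\operatorname{sech}=1/\cosh$. The variable $Z$ is standard normal, with density $\phi$.

## 2 Problem set-up

Let $X$ be drawn from the true distribution $\mathbb P_*$. The fitted model is

$$\mathbb P_\theta=\pi\,\mathcal N(\theta,\sigma^2)+(1-\pi)\,\mathcal N(-\theta,\sigma^2),\tag{1}$$

where $\sigma>0$ and $\pi\in(0,1)$ are known. The fit is *balanced* if $\pi=1/2$. For a parameter set $\Theta$, the target of estimation is a projection

$$\bar\theta\in\arg\min_{\theta\in\Theta}\mathrm{KL}(\mathbb P_*,\mathbb P_\theta).\tag{2}$$

### 2.1 EM algorithm for the two-component fit

Let $w_\theta(x)$ be the posterior probability of the first component of model (1). Setting $\beta=\frac12\log\frac{\pi}{1-\pi}$, we have $2w_\theta(x)-1=\tanh(\theta x/\sigma^2+\beta)$. The population EM operator is therefore

$$M(\theta):=\mathbb E\big[(2w_\theta(X)-1)X\big]=\mathbb E\big[X\tanh(\theta X/\sigma^2+\beta)\big].\tag{3}$$

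The objective in equation (2) has derivative $(\theta-M(\theta))/\sigma^2$, so an interior minimizer satisfies $M(\bar\theta)=\bar\theta$. This identity is part of the set-up of Dwivedi et al. [6, Section 2.1]. It is also necessary for any contraction toward $\bar\theta$, as one sees by taking $\theta=\bar\theta$.

We use no other property of the projection. Our theorems hold for *every* fixed point of $M$, and the set $\Theta$ plays no further role.

## 3 Guarantees for EM with a mis-specified number of components

In this section the fit is balanced, so that $\beta=0$. We begin by locating the fixed points.

**Proposition 1.** *Suppose that $0<\mathbb E[X^2]<\infty$, and let $m=\mathbb E|X|$. Every nonzero fixed point $\bar\theta$ of $M$ satisfies*

$$m-\frac{\sigma^2}{m}\le|\bar\theta|\le m.\tag{4}$$

The lower bound takes the place of the bias analysis in the original proof.

### 3.1 Three-component mixtures with two close components

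Consider the true model

$$\mathbb P_*=\tfrac14\mathcal N(-\theta^*(1+\rho),\sigma^2)+\tfrac14\mathcal N(-\theta^*(1-\rho),\sigma^2)+\tfrac12\mathcal N(\theta^*,\sigma^2),\tag{5}$$

with SNR $\eta:=|\theta^*|/\sigma$.

**Theorem 1.** *Consider model (5) with $0\le\rho<1$ and $\eta\ge5$, and set $\gamma:=e^{-(1-\rho)^2\eta^2/2}$. For every fixed point $\bar\theta$ of $M$ and every $\theta\in\mathbb B(\bar\theta,|\bar\theta|/4)$, we have*

$$|M(\theta)-\bar\theta|=\mathbb E\big|2(w_\theta(X)-w_{\bar\theta}(X))X\big|\le\gamma\,|\theta-\bar\theta|.\tag{6}$$

*If $\bar\theta\ne0$, then this ball lies in the half-line*

$$H:=\big\{\theta:\ \operatorname{sign}(\bar\theta)\,\theta\ge\sigma+(1-\rho)|\theta^*|/2\big\},$$

*and the bound (6) holds throughout $H$.*

Theorem 1 of Dwivedi et al. [6] asserts the bound (6) on the same ball, with $\gamma\le e^{-c''\eta^2}$, when $\eta\ge c'$ and

$$\rho\le\rho_\star:=\sup\{r>0:\ r+r^{1/4}/\sigma\le1/9\}.$$

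Since $\rho_\star\le1/9$, their theorem follows with the universal constants $c'=5$ and $c''=32/81$. We also obtain uniqueness of the projection up to sign, and convergence of the iterates.

**Corollary 1.** *Under the assumptions of Theorem 1, the operator $M$ has exactly two nonzero fixed points $\pm\bar\theta$, and they are the KL minimizers over $\mathbb R$. For any $\theta^0\in H$, the sequence $\theta^{k+1}=M(\theta^k)$ satisfies $|\theta^k-\bar\theta|\le\gamma^k|\theta^0-\bar\theta|$.*

Any contraction factor valid near $\bar\theta$ is at least $M'(\bar\theta)$. The next result therefore shows that the exponent in Theorem 1 cannot be improved.

**Proposition 2.** *Under the assumptions of Theorem 1, the nonzero fixed points satisfy $M'(\bar\theta)\ge c\,\gamma/\eta^3$ for a universal constant $c>0$.*

### 3.2 Three-component mixtures with a component at the origin

The second true model is

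$$\mathbb P_*=\tfrac{1-\omega}2\mathcal N(-\theta^*,\sigma^2)+\omega\,\mathcal N(0,\sigma^2)+\tfrac{1-\omega}2\mathcal N(\theta^*,\sigma^2),\tag{7}$$

where $0\le\omega<1$ and again $\eta=|\theta^*|/\sigma$.

**Theorem 2.** *Consider model (7). Suppose either that $\eta\ge300$, or that $\eta\ge10$ and $\omega\le1/2$. For every fixed point $\bar\theta$ of $M$ and every $\theta\in\mathbb B(\bar\theta,|\bar\theta|/4)$, the bound (6) holds with $\gamma$ replaced by*

$$\tilde\gamma:=(1-\omega)e^{-\eta^2/8}+\omega<1.$$

*In particular, population EM started in this ball converges linearly to $\bar\theta$.*

This statement contains Theorem 2 of the paper [6]. The central component need not have small weight, and the SNR threshold is uniform in $\omega$.

## 4 Robustness of EM to mis-specified variances and weights

Finally, suppose that $0<|\theta^*|<\sigma/2$ and

$$\mathbb P_*=\tfrac12\mathcal N(\theta^*,\sigma^2-\theta^{*2})+\tfrac12\mathcal N(-\theta^*,\sigma^2-\theta^{*2}).\tag{8}$$

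We fit model (1) with $\pi=(1-\epsilon)/2$, where $0<|\epsilon|<1$.

**Theorem 3.** *For model (8), the unique fixed point of $M$ is $\bar\theta=0$, and*

$$|M(\theta)-\bar\theta|\le(1-\epsilon^2/2)\,|\theta-\bar\theta|\qquad\text{for all }\theta\in\mathbb R.$$

The inequality is Theorem 3 of the paper [6]. We include it for completeness, and our proof is a condensed form of their symmetry argument.

## 5 Discussion

Contraction of EM in model (5) does not require a small bias. It is enough that the projection lies in the region where the EM operator is flat, and the fixed point equation already places it there. The proof of Theorem 1 uses the component means only through the average and the minimum of their absolute values, so the number of true components is immaterial.

We have treated the population theorems only. The bias bounds of the paper [6] are not needed here, and we do not revisit them or the finite-sample corollaries. Our argument relies on the fit being univariate and symmetric. It would be interesting to find an equally short one for multivariate fits or for fits with free means.

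## References

[1] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45:77–120, 2017.

[2] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. *arXiv:2612.34252*, 2026.

[3] Y. Chen, D. Song, X. Xi, and Y. Zhang. Local minima structures in Gaussian mixture models. *arXiv:2009.13040*, 2020.

[4] C. Daskalakis, C. Tzamos, and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. In *Conference on Learning Theory*, 2017. *arXiv:1609.00368*.

[5] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38, 1977.

[6] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, and M. I. Jordan. Theoretical guarantees for the EM algorithm when applied to mis-specified Gaussian mixture models. In *Advances in Neural Information Processing Systems 31*, 2018.

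[7] A. Ghosh. Expectation maximization (EM) converges for general agnostic mixtures. *arXiv:2604.05842*, 2026.

[8] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46:2844–2870, 2018.

[9] J. M. Klusowski and W. D. Brinda. Statistical guarantees for estimating the centers of a two-component Gaussian mixture by EM. *arXiv:1608.02280*, 2016.

[10] X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics*, 41:370–400, 2013.

[11] W. Qian, Y. Zhang, and Y. Chen. Global convergence of least squares EM for demixing two log-concave densities. *arXiv:1906.06776*, 2019.

[12] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *arXiv:1908.10935*, 2019.

[13] J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. In *Advances in Neural Information Processing Systems 29*, 2016.

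## A Supplementary material

Section A.1 proves the three theorems and Proposition 1. Section A.2 proves Corollary 1 and Proposition 2, neither of which is used for the theorems. Dividing $X$ and all location parameters by $\sigma$, we assume throughout that $\sigma=1$.

### A.1 Proofs for population EM

The function $t\mapsto x\tanh(tx+\beta)$ has derivative $x^2\operatorname{sech}^2(tx+\beta)\in[0,x^2]$. Hence the sign of $(w_\theta(x)-w_{\bar\theta}(x))x$ does not change with $x$, and we may differentiate $M$ under the expectation. For any fixed point $\bar\theta$, the mean value theorem gives a point $t$ between $\theta$ and $\bar\theta$ such that

$$|M(\theta)-\bar\theta|=\mathbb E\big|2(w_\theta(X)-w_{\bar\theta}(X))X\big|=M'(t)\,|\theta-\bar\theta|,\tag{9}$$

where $M'(t)=\mathbb E[X^2\operatorname{sech}^2(tX+\beta)]$. Each theorem thus reduces to a bound on $M'$.

In Theorems 1 and 2, the case $\bar\theta=0$ is trivial because the ball is a single point. Since $M$ is odd for a balanced fit, we may assume there that $\bar\theta>0$.

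#### A.1.1 Proof of Theorem 1 and Proposition 1

**Locating the fixed point.** For $y\ge0$, the inequality $e^{2y}\ge1+2y$ gives $\tanh y=1-\frac2{e^{2y}+1}\ge\frac y{1+y}$. With $m=\mathbb E|X|$, this bound and the Cauchy-Schwarz inequality yield

$$1=\frac{\mathbb E\big[|X|\tanh(\bar\theta|X|)\big]}{\bar\theta}\ \ge\ \mathbb E\left[\frac{X^2}{1+\bar\theta|X|}\right]\ \ge\ \frac{m^2}{1+\bar\theta m}.\tag{10}$$

Thus $\bar\theta\ge m-1/m$. Also $\bar\theta\le m$ because $\tanh\le1$, which proves Proposition 1.

**Bounding the slope.** Let $a\ge0$ and $t\ge1+a/2$. Since $2|x|\le e^{|x|}$, we have $|x|\operatorname{sech}(tx)\le2|x|e^{-t|x|}\le e^{-a|x|/2}$. Consequently, for $Y\sim\mathcal N(\mu,1)$ with $\mu\ge a$,

$$\mathbb E\big[Y^2\operatorname{sech}^2(tY)\big]\ \le\ \mathbb E\big[e^{-aY}\big]\ =\ e^{a^2/2-a\mu}\ \le\ e^{-a^2/2}.\tag{11}$$

By symmetry, the left-hand side obeys the same final bound when $\mu\le-a$.

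**Conclusion.** In model (5), the absolute values of the component means have minimum $a:=(1-\rho)\eta$ and weighted average $\eta$. Averaging the bound (11) over the components gives $M'\le e^{-a^2/2}=\gamma$ on $H=[1+a/2,\infty)$. Jensen's inequality in each component gives $m\ge\eta$, so that for $\eta\ge5$,

$$\tfrac34\bar\theta\ \ge\ \tfrac34(\eta-1/\eta)\ \ge\ 1+\eta/2\ \ge\ 1+a/2.$$

Hence $H$ contains $\mathbb B(\bar\theta,\bar\theta/4)$, and the theorem follows from equation (9). ∎

#### A.1.2 Proof of Theorem 2

By equation (9), it suffices to show that $M'(t)\le\tilde\gamma$ for all $t\ge3\bar\theta/4$.

**Case $\omega\le1/2$.** Here $m\ge\eta/2$. For $\eta\ge10$, Proposition 1 gives $t\ge\frac34(\eta/2-2/\eta)\ge1+\eta/4$. We apply the bound (11) with $a=\eta/2$ to the outer components, and use $\operatorname{sech}\le1$ for the central one. This gives $M'(t)\le(1-\omega)e^{-\eta^2/8}+\omega$.

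The two remaining cases arise only when the central component carries most of the mass.

**Case $\omega>1/2$ and $\bar\theta\ge2$.** Since $|y|\le\cosh y$ and $t\ge3/2$, we have $M'(t)\le t^{-2}\le4/9<\omega$.

**Case $\omega>1/2$ and $\bar\theta<2$.** Here $\eta\ge300$. We use the inequalities

$$\frac{\tanh y}{y}\ge\frac3{3+y^2}\ge1-\frac{y^2}3.\tag{12}$$

The first holds because $(3+y^2)\sinh y-3y\cosh y$ vanishes at zero and has derivative $y(y\cosh y-\sinh y)\ge0$.

Split $1=M(\bar\theta)/\bar\theta$ into the contributions of the components. We bound the central one using the estimate (12) and $\mathbb E[Z^4]=3$. To each outer component, whose first absolute moment is at least $\eta$, we apply the two inequalities in the chain (10). The result is

$$1\ge\omega(1-\bar\theta^2)+(1-\omega)\frac{\eta^2}{1+2\eta}\ge\omega-\bar\theta^2+149(1-\omega).$$

Therefore $\bar\theta^2\ge148(1-\omega)$.

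Next, $\cosh^2(tx)\ge1+t^2x^2\ge1+\bar\theta^2x^2/2$. Using $1=M(\bar\theta)/\bar\theta$ and the estimate (12) again, we obtain

$$1-M'(t)\ge\mathbb E\left[\frac{3X^2}{3+\bar\theta^2X^2}-\frac{2X^2}{2+\bar\theta^2X^2}\right]=\bar\theta^2\,\mathbb E\left[\frac{X^4}{(3+\bar\theta^2X^2)(2+\bar\theta^2X^2)}\right].$$

Since $\bar\theta<2$, the last integrand is at least $1/42$ on the event $|X|\ge1$. This event has probability at least $0.3$ under each component. Hence $1-M'(t)\ge\bar\theta^2/140\ge1-\omega$, that is, $M'(t)\le\omega$.

In all cases $M$ maps the ball into itself, so the contraction can be iterated. ∎

#### A.1.3 Proof of Theorem 3

Under model (8), the variable $X$ is symmetric and $\mathbb E[X^2]=1$. At least one of $|\beta+tX|$ and $|\beta-tX|$ is no smaller than $|\beta|$, and $\operatorname{sech}^2\beta=1-\epsilon^2$. Thus, for every $t$,

$$M'(t)=\tfrac12\,\mathbb E\Big[X^2\big(\operatorname{sech}^2(\beta+tX)+\operatorname{sech}^2(\beta-tX)\big)\Big]\le\frac{1+(1-\epsilon^2)}2=1-\frac{\epsilon^2}2.$$

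Moreover, $M(0)=\tanh(\beta)\,\mathbb E[X]=0$. Equation (9) now gives global contraction toward $0$, which is therefore the only fixed point. ∎

### A.2 Proofs for uniqueness and sharpness

#### A.2.1 Proof of Corollary 1

Up to an additive constant, $\mathrm{KL}(\mathbb P_*,\mathbb P_\theta)$ equals $\theta^2/2-\mathbb E\log\cosh(\theta X)$. This even function tends to infinity with $|\theta|$, since $\log\cosh y\le|y|$. Its second derivative at zero is $1-\mathbb E[X^2]<0$. Its minimizers therefore exist and are nonzero fixed points of $M$.

Let $\bar\theta$ be a positive minimizer. By Theorem 1, every positive fixed point lies in $H$, so the bound (6) forces it to equal $\bar\theta$. Since $M$ is odd, the only negative fixed point is $-\bar\theta$.

Finally, $0\le M'\le\gamma<1$ on $H$. For $\theta\in H$, the point $M(\theta)$ thus lies between $\theta$ and $\bar\theta$. The iterates stay in $H$, and the rate follows by induction. ∎

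#### A.2.2 Proof of Proposition 2

Assume that $\bar\theta>0$, and let $a=(1-\rho)\eta$. For an even function $f\ge0$, the standard Gaussian change of measure (compare [12, Lemma 26]) gives

$$\mathbb E[f(a+Z)]=e^{-a^2/2}\,\mathbb E[f(Z)\cosh(aZ)]\ge\gamma\,\mathbb E[f(Z)].$$

Proposition 1 and the bounds $\eta\le m\le\eta+1$ give $1\le\bar\theta\le2\eta$. Keeping only the component whose mean has absolute value $a$, we find that

$$M'(\bar\theta)\ge\frac\gamma4\,\mathbb E\big[Z^2\operatorname{sech}^2(\bar\theta Z)\big]=\frac{\gamma}{4\bar\theta^3}\int y^2\operatorname{sech}^2(y)\,\phi(y/\bar\theta)\,dy\ge\frac{\gamma}{32\eta^3}\,\mathbb E\big[Z^2\operatorname{sech}^2Z\big].$$

The last step uses $\phi(y/\bar\theta)\ge\phi(y)$, and the final expectation is a positive universal constant. ∎
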